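# Reading the Side Information: Tight Query Bounds for Low-Rank Inductive Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive matrix completion (IMC) recovers a $d\times d$ matrix of rank $r$ from about $rn$ entries when every row and column comes with $n$ features. Yu, Chen and Wu report that variance reduction brings the cost of reaching precision $\epsilon$ down to $O(r^2n\log n\log d\log\frac1\epsilon)$. We determine how much of the side information any algorithm must read. Observed entries and arithmetic are free, and a query compares one linear function of one feature vector with a threshold. Let $\lambda$ be the average number of observed entries per row, clipped to $[1,r]$. For well-conditioned, incoherent instances with $r\lambda\le n$, the optimal number of queries is
$$\frac{rn}{\lambda}\Big(n+r\log\frac1\epsilon\Big)$$
up to powers of $\log d$. The first term is necessary even for relative error $0.99$, so no algorithm runs in time nearly linear in $n$. The second is necessary even if every feature vector may be preprocessed arbitrarily. A variance-reduced algorithm attains both.

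## 1 Introduction

Side information makes the sample complexity of matrix completion depend on the number of features $n$ rather than the matrix size $d$. Convex relaxation needs only $rn$ entries up to logarithms (Xu et al., 2013; Chen, 2015). Nonconvex methods aim at a lower cost. They include alternating minimization (Jain and Dhillon, 2013), multi-phase gradient descent (Zhang et al., 2018), a Gauss–Newton method (Zilber and Nadler, 2022) and projected gradient descent (Yang and Ma, 2026). The running times given by Zhang et al. and by Zilber and Nadler are at least quadratic in $n$. For LRSVRG-IMC without its projection step, Yu et al. (2022) report $O(r^2n\log n\log d\log\frac1\epsilon)$.

This last figure can be smaller than the size of the feature vectors attached to the sampled entries. It raises the question of whether IMC can be solved while most of those features stay unread. We know of no earlier lower bound for this question. The closest results concern linear regression. Cesa-Bianchi et al. (2011) and Hazan and Koren (2012) treat learners that read single coordinates of each example. Dagan et al. (2019), Sharan et al. (2019) and OpenAI (2026) restrict memory, and Vempala et al. (2020) restrict communication, in models where each equation is seen whole. We allow arbitrary inner products, unlimited memory and repeated visits. In addition, each equation of IMC is split between a row and a column, which creates a new cost.

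Our contributions are as follows, with $\lambda$ as in the abstract and powers of $\log d$ omitted.

1. Relative error $0.99$ requires $rn^2/\lambda$ exact inner products with feature vectors, although the entries are noiseless (Theorem 1).
2. High precision requires $(r^2n/\lambda)\log\frac1\epsilon$ bits about individual feature vectors, however these bits are chosen (Theorem 2). With few entries per row, this is $r$ times the number of bits in the answer.
3. A variance-reduced algorithm matches the sum of the two bounds whenever $r\lambda\le n$ (Theorem 3).

The formal statements and all proofs are in the appendix.

## 2 Query Model

### 2.1 Notations

We write $[d]=\{1,\dots,d\}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The $r$-th singular value is $\sigma_r$, and $\operatorname{orth}(Y)=Y(Y^\top Y)^{-1/2}$. The letters $c,C$ denote small and large absolute constants. Throughout, $r,n,d$ are powers of two with $n\ge\max\{4r,C\}$ and $d\ge Cn$.

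### 2.2 Problem Setup

Let $X_L,X_R\in\mathbb R^{d\times n}$ be the feature matrices. The unknown matrix is $X_LM^*X_R^\top$, where $M^*$ has rank $r$ and compact SVD $U\Lambda V^\top$. The *feature vectors* $x_i,y_j$ are the rows of $\sqrt d\,X_L$ and $\sqrt d\,X_R$. Each pair $(i,j)$ enters $\Omega$ independently with probability $p$, and we observe the rescaled entries
$$L_{ij}=x_i^\top M^*y_j,\qquad (i,j)\in\Omega .$$
Fix $\eta=10^{-3}$. The class $\mathcal I(\mu,\kappa)$ consists of the instances with two properties.

*Property 1 (Conditioning).* The matrices $\Sigma_L=X_L^\top X_L$ and $\Sigma_R=X_R^\top X_R$ are within $\eta$ of the identity in spectral norm. The diagonal entries of $\Lambda$ lie in $[1/\kappa,1]$.

*Property 2 (Incoherence).* For all $i,j$, we have $|x_i|^2,|y_j|^2\le\mu n$ and $|U^\top x_i|^2,|V^\top y_j|^2\le\mu r$.

Exactly orthonormal features, as assumed by Yu et al., are treated in Corollary 1.

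**Definition 1.** A query concerns one feature vector $z$.

- A *linear query* returns $\langle z,v\rangle$ exactly, for a chosen $v$.
- A *bit query* returns $f(z)$, for a chosen Borel function $f:\mathbb R^n\to\{0,1\}$.
- A *comparison* reports whether $\langle z,v\rangle>t$, for chosen $v$ and $t$.

A comparison can be simulated by one query of either other kind. Reading an entry of a feature vector, or of a linear sketch of it, is a linear query. Lower bounds on linear queries therefore bound running time.

**Definition 2.** An algorithm receives the parameters, $\Omega$ and all observed entries, and makes at most $Q$ adaptive queries. It *reaches precision $\epsilon$* on a class if, for every instance in the class, its output satisfies $\|\widehat M-M^*\|_F\le\epsilon\|M^*\|_F$ with probability at least $0.9$.

**Definition 3.** We put
$$\lambda=\min\{r,\max\{1,pd\}\},\qquad \bar\lambda=\min\{r,\,pd+\log d\},\qquad \mu_*=C\Big(1+\frac{\log d}{r}\Big).$$
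Note that $\lambda\le\bar\lambda\le2\lambda\log d$.

## 3 Query-Optimal Algorithm

The algorithm reads a few feature vectors in full, and only $r$ inner products per step from the others. Set
$$m=\lceil C\mu^2\kappa^4rn\log d\rceil,\quad K=\lceil12\log_2d\rceil,\quad \pi=\frac p{4K+4},\quad h=\min\{r,\max\{1,\lfloor\pi d\rfloor\}\},\quad k=\frac mh .$$

A *row batch* consists of a set $I$ containing each row independently with probability $k/d$, together with $h$ independent uniform columns for each $i\in I$. Appendix C extracts independent batches from $\Omega$. Define
$$\Sigma_I=\frac1{|I|}\sum_{i\in I}x_ix_i^\top,\qquad \bar x_i=\Sigma_I^{-1}x_i,\qquad \mathcal A(Z)=\frac1{h|I|}\sum_{(i,j)\text{ in the batch}}(x_i^\top Zy_j)\,\bar x_iy_j^\top .$$
Given $I$, the mean of $\mathcal A(Z)$ is $Z\Sigma_R$. Exchanging rows and columns gives a *column batch* and an operator $\mathcal A'$ with mean $Z^\top\Sigma_L$.

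To compute $\mathcal A(M^*)W$ for $W\in\mathbb R^{n\times r}$, we need the observed entries, about $k$ full vectors $x_i$, and about $m$ short vectors $W^\top y_j$.

> **Algorithm 1** Initialization
>
> 1. Draw an $n\times r$ standard Gaussian matrix $G$ and take fresh batches $\mathcal A,\mathcal A'$.
> 2. Set $W_R=\operatorname{orth}\big((\mathcal A'(M^*)\mathcal A(M^*))^KG\big)$.
> 3. Repeat $K$ times, with fresh batches each time: set $W_L=\operatorname{orth}(\mathcal A(M^*)W_R)$ and then $W_R=\operatorname{orth}(\mathcal A'(M^*)W_L)$.
>
> **Output:** $(W_L,W_R)$.

Step 2 finds the row space roughly, and step 3 makes the two test matrices incoherent. They stay fixed afterwards. Let $\mathcal K$ be the set of matrices $U'DV'^\top$, where $D$ is any $r\times r$ matrix and $U',V'$ have $r$ orthonormal columns with $\sigma_r(W_L^\top U'),\sigma_r(W_R^\top V')\ge0.9$.

> **Algorithm 2** Variance-reduced refinement
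>
> Set $M_0=0$ and $S=K+\lceil3\log_2(d/\epsilon)\rceil$. For $s=0,\dots,S-1$:
>
> 1. If $s\le K$, take fresh batches. Otherwise keep the previous ones.
> 2. Compute $F=M_sW_R+\mathcal A(M^*-M_s)W_R$ and $F'=M_s^\top W_L+\mathcal A'(M^*-M_s)W_L$.
> 3. Let $M_{s+1}$ minimize $\|MW_R-F\|_F+\|M^\top W_L-F'\|_F$ over $M\in\mathcal K$.
>
> **Output:** $M_S$.

Inner products are found by binary search. Once the batches stop changing, the previous round predicts all but $O(\log d)$ bits of each one.

Several ingredients are borrowed. The current iterate acts as a control variate, as in SVRG (Johnson and Zhang, 2013). Recovery from a left and a right sketch is in the spirit of Clarkson and Woodruff (2009). Fresh samples are used to control incoherence by Jain et al. (2013), and the switch from fresh to reused samples follows Zhang et al. (2018).

## 4 Evaluation

Our comparison is theoretical. The table gives the optimal number of comparisons on $\mathcal I(\mu_*,2)$, up to powers of $\log d$, under the conditions of Theorem 3. The first row holds for every rank, and the others for $r\le\sqrt n$.

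| Expected number of observed entries | Optimal number of comparisons |
|---|---|
| $pd^2\le d$ | $rn^2+r^2n\log\frac1\epsilon$ |
| $d\le pd^2\le rd$ | $\frac1{pd}\big(rn^2+r^2n\log\frac1\epsilon\big)$ |
| $pd^2\ge rd$ | $n^2+rn\log\frac1\epsilon$ |

Extra entries thus save essentially no queries until there is one per row. From there up to $r$ per row, entries and queries trade off inversely. For comparison, reading the feature vectors of $rn$ disjoint sampled pairs to working precision takes $rn^2\log\frac1\epsilon$ bits.

The complexity reported for LRSVRG-IMC charges one unit for each sampled entry in a gradient. As a running time it cannot be attained by any algorithm. For fixed $r$ and $\epsilon$, with $d=n^8$ and $n\,\mathrm{polylog}(n)$ samples, it equals $O(n\log^2n)$. Corollary 1 gives $\Omega(n^2/\log^2n)$ in the same setting.

As a number of feature queries at high precision, however, the reported expression is correct. When $pd\le1$ and $r\log\frac1\epsilon\ge n$, it is both attainable and optimal up to powers of $\log d$.

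## 5 Conclusions

The cost of accessing side information is the sum of two terms: $rn^2/\lambda$ for any nontrivial estimate, and $r^2n/\lambda$ for each further bit of precision. The lower bounds hold at every sampling rate. The upper bound counts queries only, and we make no claim about its arithmetic cost. When $r\lambda>n$, an additive gap of $r^2n$ remains.

# Appendix

## Analysis of the Query Complexity

*Theorem 1 (Weak recovery).* For every $p$, reaching precision $0.99$ on $\mathcal I(\mu_*,2)$ with linear queries requires
$$Q\ge\frac{c\,rn^2}{\bar\lambda\log^2d}.$$

*Theorem 2 (High precision).* For every $p$ and every $\epsilon\le d^{-12}$, reaching precision $\epsilon$ on $\mathcal I(\mu_*,2)$ with bit queries requires
$$Q\ge\frac{c\,r^2n}{\bar\lambda}\log\frac1\epsilon .$$

*Corollary 1 (Orthonormal features).* If $pd^2+rn^2\log\frac2\epsilon\le c\sqrt d$, both theorems hold for the subclass with $\Sigma_L=\Sigma_R=I_n$. For Theorem 1, take $\epsilon=0.99$.

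*Theorem 3 (Algorithms 1 and 2).* Suppose $d\ge C\mu^2\kappa^4n\log d$ and $pd^2\ge C\mu^2\kappa^4rn\log^2d$. For every $\epsilon\in(0,1)$, precision $\epsilon$ can be reached on $\mathcal I(\mu,\kappa)$ with
$$Q\le C\mu^2\kappa^4\log^5d\,\Big[\frac{rn}\lambda\Big(n+r\log\frac1\epsilon\Big)+r^2n\Big]$$
comparisons.

*Remark 1 (Tightness).* Both lower bounds apply to comparisons. If $d^{-12}<\epsilon\le0.99$, then $r\log\frac1\epsilon\le12n\log d$, so Theorem 1 covers the range that Theorem 2 omits. If $r\lambda\le n$, then $r^2n\le rn^2/\lambda$. This gives the formula in the abstract.

For each lower bound we construct a random instance on which an algorithm with too few queries succeeds with probability at most $0.6$. This suffices, because standard Gaussian tail and singular value bounds place each instance in $\mathcal I(\mu_*,2)$ with probability at least $0.99$.

Let $\Delta=C(pd+\log d)$. With probability at least $1-1/d$, every row and column has at most $\Delta$ observed entries. In the proofs of Theorems 1 and 2 we fix such an $\Omega$. Auxiliary notation is local to each proof.

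## A Detailed Proof of Theorem 1

### A.1 Proof of Theorem 1

We reduce to the following lemma, proved in A.2.

**Lemma 1 (Noiseless regression).** Let $N\le d$ and $1/N\le\alpha\le c$. Let $w$ be uniform on the unit sphere of $\mathbb R^N$, and take at most $d$ independent standard Gaussian vectors $x_i\in\mathbb R^N$. An algorithm is given all labels $b_i=\langle x_i,w\rangle$, makes at most $\alpha^3N^2/\log^2d$ linear queries, and outputs a unit vector $\hat w$. Then $\mathbb E\langle\hat w,w\rangle^2\le C\alpha$.

*Proof (of Theorem 1).* Put $\iota(j)=\lceil jn/d\rceil$ and $t(j)=\lceil jr/d\rceil$, and let $y_j=\sqrt n\,e_{\iota(j)}$. Let the columns of $V$ be the normalized indicators of $r$ consecutive equal blocks of $[n]$. Then $V^\top y_j=\sqrt r\,e_{t(j)}$.

Let the $x_i$ be independent standard Gaussian vectors, let $U=(u_1,\dots,u_r)$ be a uniformly random orthonormal frame, and set $M^*=UV^\top$. Then
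$$L_{ij}=\sqrt r\,\langle x_i,u_{t(j)}\rangle .$$

Say that row $i$ *meets* $t$ if $(i,j)\in\Omega$ for some $j$ with $t(j)=t$. Let $Q_t$ count the queries to rows that meet $t$. A row meets at most $\min\{r,\Delta\}$ indices, so $\sum_tQ_t\le C\bar\lambda Q$.

Fix $t$ and let $N=n-r+1$. A regression instance can simulate the IMC instance as follows. Draw the $u_s$ with $s\ne t$, identify their orthogonal complement with $\mathbb R^N$, and let $u_t=w$. For each row that meets $t$, use a regression vector as its component in $\mathbb R^N$ and draw its other coordinates. Draw the remaining rows in full, since their observed entries do not involve $u_t$.

Stop the simulation if it needs more than $Q_0=\alpha^3N^2/\log^2d$ regression queries. Let $\hat w_t$ be a unit vector parallel to $\widehat MVe_t$. Lemma 1 and Markov's inequality give
$$\sum_t\mathbb E\langle\hat w_t,u_t\rangle^2\le\sum_t\big(C\alpha+\mathbb P(Q_t>Q_0)\big)\le C\alpha r+\frac{C\bar\lambda Q}{Q_0}.$$
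For a small constant $\alpha$ and $Q\le\alpha rQ_0/\bar\lambda$, this is at most $10^{-3}r$. On the other hand,
$$\|\widehat M-M^*\|_F^2\ge\sum_t|\widehat MVe_t-u_t|^2\ge r-\sum_t\langle\hat w_t,u_t\rangle^2 .$$
Precision $0.99$ forces the last sum to be at least $0.0199r$, which has probability below $0.06$. ∎

### A.2 Proof of Lemma 1

We add up Fisher information along the interaction, as Barnes et al. (2020) do for regular statistical models. Our model is singular in two situations: when a vector is read completely, and when its queried directions nearly contain $w$. We handle the first by restricting $w$ to a subsphere, and the second by a smooth random stopping rule.

Write $\ell=\log d$, $q=\lceil\alpha N\rceil$ and $Q=\alpha^3N^2/\ell^2$. The labels are standard normal and independent of $w$. Outside an event of probability $2/d$, they satisfy $b_i^2\le4\ell$. Fix such labels and the algorithm's random choices. Given $w$, the $x_i$ are independent, and each is $b_iw$ plus a standard Gaussian vector in $w^\perp$.

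**Step 1: a modified experiment.** By Gram–Schmidt, we may assume that the directions queried on any one vector are orthonormal. Fix a smooth function $\theta$ equal to $0$ on $[0,\frac14]$ and to $\pi/2$ on $[\frac12,1]$. We add two rules.

- Before each query, let $P$ project onto the directions queried on that vector, including the new one. A coin stops the experiment with probability $\sin^2\theta(|Pw|^2)$.
- A vector that has answered $q$ queries is revealed in full and is never queried again.

The set $H$ of revealed vectors has size at most $h:=\lfloor Q/q\rfloor\le\alpha^2N/\ell^2$.

Let $P_i$ project onto the $q_i\le q$ directions answered for $x_i$. Put
$$z_i=P_ix_i,\qquad s_i^2=1-|P_iw|^2,\qquad e_i=b_i-\langle z_i,w\rangle,\qquad \rho_i(w)=\frac1{s_i}\exp\Big(\frac{b_i^2}2-\frac{e_i^2}{2s_i^2}\Big).$$
The first rule ensures that $s_i^2\ge\frac12$, so $\rho_i\le d^3$. Let $\phi$ be the standard normal density. By Bayes' rule, given $w$ and the past, the next answer $a$ for $x_i$ has the Gaussian density
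$$\phi(a)\,\rho_i^{\rm new}(w)/\rho_i^{\rm old}(w).\tag{1}$$

We claim that, given the transcript, $w$ lies on the sphere $\mathbb S=\{w:|w|=1,\ \langle x_i,w\rangle=b_i\text{ for }i\in H\}$ with density proportional to
$$f(w)=\chi(w)\prod_{i\notin H}\rho_i(w).\tag{2}$$
Here $\chi$ is the product of the probabilities of the observed coin outcomes.

The claim is preserved by a coin toss, and by an answer because of (1). Suppose that $x_i$ is revealed, and put $\xi=x_i-z_i$. The joint law of $(w,\xi)$ is proportional to
$$f(w)\rho_i(w)^{-1}\,\delta(\langle z_i+\xi,w\rangle-b_i)\,dw\,\gamma(d\xi),$$
where $\gamma$ is standard Gaussian measure on $\ker P_i$. The coarea formula allows us to disintegrate this surface measure in either variable. The spherical gradient of a linear function has constant length on each level set. Hence, given $\xi$, the law of $w$ has density proportional to $f/\rho_i$ on the new subsphere. This proves (2).

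The function $f$ is smooth, since $\chi$ vanishes wherever some $|P_iw|^2\ge\frac12$.

**Step 2: tail bounds.** Fix $w$ and a set $A$ of indices. Consider a reference experiment in which the answers for vectors in $A$ are fresh standard normals, and all other transition rules are unchanged. By (1), the true experiment has density $\prod_{i\in A}\rho_i\le d^{3|A|}$ with respect to it.

Fix unit vectors $\beta\in\mathbb R^A$ and $v\in\mathbb R^N$. In the reference experiment, $\sum_{i\in A}\beta_i\langle z_i,v\rangle$ is a martingale with conditionally Gaussian increments and total conditional variance at most $1$. In the true experiment, therefore,
$$\mathbb P\Big(\Big|\sum_{i\in A}\beta_i\langle z_i,v\rangle\Big|>t\Big)\le2d^{3|A|}e^{-t^2/2}.\tag{3}$$
Each individual answer for each vector obeys the same bound with $|A|=1$.

Let $\Gamma$ be the maximum of $1$ and the absolute values of all labels, all answers and all final $\langle z_i,w\rangle$. Let $Z_H$ have columns $z_i$, $i\in H$. We apply (3) with a union bound, taken for $Z_H$ over all sets $A$ of size at most $h$ and over $\frac14$-nets for $\beta$ and $v$. This gives
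$$\mathbb E\Gamma^4\le C\ell^2,\qquad \mathbb E\|Z_H\|^4\le C(N+h\ell)^2\le CN^2.\tag{4}$$

**Step 3: the score.** Let $\nabla$ be the gradient on the unit sphere, evaluated at the true $w$. Then $S_i=\nabla\log\rho_i$ is the tangential part of
$$\frac{e_i}{s_i^2}\,z_i+\Big(\frac1{s_i^2}-\frac{e_i^2}{s_i^4}\Big)P_iw .$$
Consequently
$$|S_i|^2\le C\Gamma^4q_i,\qquad \Big|\sum_{i\in H}S_i\Big|\le C\Gamma\sqrt h\,\|Z_H\|+C\Gamma^2h.\tag{5}$$

Put $S=\nabla\log\chi+\sum_iS_i$, where the sum includes the revealed vectors. Each increment of $S$ is the score of a coin or of the density (1), so it has conditional mean zero. The increments are therefore orthogonal. The score of a coin has second moment at most $4|\nabla\theta(|Pw|^2)|^2\le C$. Thus
$$\mathbb E|S|^2\le CQ+\sum_i\mathbb E|S_i|^2\le CQ\ell^2=C\alpha^3N^2 .$$
By (4) and (5), we also have $\mathbb E|\sum_{i\in H}S_i|^2\le C(\ell hN+\ell^2h^2)\le C\alpha^2N^2$. Since $\nabla\log f=S-\sum_{i\in H}S_i$, it follows that
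$$\mathbb E|\nabla\log f|\le C\alpha N.\tag{6}$$

**Step 4: no small subspace captures $w$.** Let $P_H$ project onto the span of the revealed vectors. With probability $1-e^{-cN}$, every set of at most $h$ vectors $x_i$ has least singular value at least $\sqrt N/2$. This follows from the Gaussian singular value bound in $w^\perp$ and a union bound. On that event, $|P_Hw|^2\le4\sum_{i\in H}b_i^2/N\le16\ell h/N$. Hence $\mathbb E|P_Hw|^2\le C\alpha$.

On $\mathbb S$, write $w=P_Hw+R\omega$. The transcript determines $P_Hw$ and $R\le1$, and $\omega$ is a unit vector in $\ker P_H$, a space of dimension $N'\ge N/2$.

Let $\Pi$ be a projector of rank at most $q$ in this space, determined by the transcript. The tangent field $\Pi\omega-|\Pi\omega|^2\omega$ has length at most $1$ and divergence $\operatorname{rank}\Pi-N'|\Pi\omega|^2$. Integrating by parts against (2) and averaging over transcripts gives
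$$N'\,\mathbb E|\Pi\omega|^2\le q+\mathbb E|\nabla\log f|\le C\alpha N .$$

Now let $P$ be any projector of rank at most $q$ determined by the transcript. Its range lies in the range of $P_H+\Pi$ for some such $\Pi$, so
$$\mathbb E|Pw|^2\le C\alpha.\tag{7}$$

If a coin stops the experiment, the projector used for that coin satisfies $|Pw|^2\ge\frac14$. By (7), this has probability at most $C\alpha$. Otherwise the original algorithm runs to its end, and (7) applies to $P=\hat w\hat w^\top$. Adding the two contributions proves the lemma. ∎

## B Detailed Proof of Theorem 2

### B.1 Proof of Theorem 2

We hide small independent signs behind inner products of dimension $r/2$. The next lemma, proved in B.2, shows that such an inner product is expensive to remove.

**Lemma 2 (Masking).** Let $a,b$ be independent standard Gaussian vectors in $\mathbb R^s$, where $s\ge8$, and let $0<\theta\le1$. An algorithm sees $u=\langle a,b\rangle\pm\theta$ and makes at most $k$ bit queries, each to $a$ or to $b$. For every $R>0$, the laws of $(u,\text{answers})$ under the two signs differ in total variation by at most
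$$2R\theta\,2^{2k/s}+(s+1)/R^2 .$$

*Proof (of Theorem 2).* **Case 1: $\Delta\le r/8$.** Put $n'=n/2$ and $r'=r/2$, and define $\iota,t,V$ as in A.1 with $n',r'$ in place of $n,r$. Let
$$x_i=(\sqrt{n'}e_{\iota(i)},\,g_i),\qquad y_j=(\sqrt{n'}e_{\iota(j)},\,g_j'),$$
where the $g_i,g_j'\in\mathbb R^{n'}$ are independent standard Gaussian vectors. Let $D\in\{\pm1\}^{n'\times r'}$ be uniform, let $J$ project onto the first $r'$ coordinates, and set
$$M^*=\operatorname{diag}\Big(\big(V+20\epsilon D/\sqrt{n'}\big)V^\top,\ J\Big).$$
Its nonzero singular values lie in $[\frac34,\frac54]$. Multiplying by $\frac34$ puts them in $[\frac12,1]$, and we suppress this factor.

Let $a_i,b_j$ be the first $r'$ coordinates of $g_i,g_j'$, and put $\theta=20\epsilon\sqrt{r'}\le\epsilon d$. Up to a known additive constant,
$$L_{ij}=\langle a_i,b_j\rangle+\theta D_{\iota(i),t(j)} .$$

Estimate $D$ by the signs of $\widehat M_{11}V-V$, where $\widehat M_{11}$ is the upper left block of the output. Each wrong sign contributes at least $400\epsilon^2/n'$ to the squared error. Since $\|M^*\|_F^2\le2r$, a successful run gets at least $99\%$ of the signs right.

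Put $s=r/4\ge8$ and $q=\lfloor\frac s8\log_2\frac1\epsilon\rfloor$. Fix one entry of $D$, condition on the others, and let $E\subseteq\Omega$ be the pairs whose values involve this entry. Truncate the algorithm just before it makes a $(q+1)$-st query to the feature vector of any row or column occurring in $E$. We flip the sign in the values indexed by $E$, one pair at a time.

Consider the step for $(i,j)$. Reveal all feature coordinates other than $a_i$ and $b_j$. Since $r'-2\Delta\ge s$, we can choose an $s$-dimensional subspace $\mathcal W\subseteq\mathbb R^{r'}$ orthogonal to

- every $b_{j'}$ with $(i,j')\in\Omega$ and $j'\ne j$, and
- every $a_{i'}$ with $(i',j)\in\Omega$ and $i'\ne i$.

Reveal also the components of $a_i,b_j$ orthogonal to $\mathcal W$. Their components in $\mathcal W$ are independent standard Gaussian vectors. They affect no observed value except $L_{ij}$, which they enter through their inner product.

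Apply Lemma 2 with $k=2q$ and $R=d^2$. The step changes the law of the truncated algorithm's view by at most $2d^3\sqrt\epsilon+d^{-3}\le3d^{-3}$. There are at most $d^2$ steps, so the truncated algorithm guesses the sign with probability at most $\frac12+\frac3d$.

In any run of the original algorithm, at most $Q/q$ vectors receive more than $q$ queries. Each occurs in at most $\Delta$ observed pairs, so truncation affects at most $\Delta Q/q$ signs. The expected fraction of correct signs is therefore at most
$$\frac12+\frac3d+\frac{\Delta Q}{qn'r'}.$$
If $Q\le0.04\,qn'r'/\Delta$, this is at most $0.55$, and the success probability is at most $0.56$. Since $\Delta\le C\bar\lambda$ in this case, the bound follows.

**Case 2: $\Delta>r/8$.** Now $\bar\lambda\ge cr$, so it suffices to prove $Q\ge crn\log\frac1\epsilon$. Use the instance of A.1, whose observed entries are independent of $U$. Given these entries and its random choices, the algorithm has at most $2^Q$ possible outputs.

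A fixed output succeeds only if at least $r/2$ columns of $U$ lie in prescribed balls of radius $2\epsilon$. Given any of the other columns, a column does so with probability at most $(4\epsilon)^{n-r}$. The success probability is thus at most $2^{Q+r}(4\epsilon)^{(n-r)r/2}$, which gives the bound. ∎

### B.2 Proof of Lemma 2

The argument is a Gaussian version of the discrepancy bound for the inner product (Chor and Goldreich, 1988).

Each query is a Borel function of $(u,a)$ or of $(u,b)$. Approximate it, in measure under both signs, by the indicator of a finite union of product sets. This changes both laws arbitrarily little, so we may assume that the decision tree takes only finitely many forms as $u$ varies. For each $u$, its leaves partition $\mathbb R^s\times\mathbb R^s$ into at most $2^k$ rectangles.

Let $A\times B$ be a rectangle of Gaussian measure $\nu>0$. Let $f$ be the density of $\langle a,b\rangle$ restricted to it, so that $\int f=\nu$. With $\phi_s$ the Gaussian density, Cauchy–Schwarz and Plancherel give
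$$|\hat f(t)|\le\Big(\frac{2\pi}{|t|}\Big)^{s/2}\|1_A\phi_s\|_{L^2}\|1_B\phi_s\|_{L^2}\le\sqrt\nu\,|t|^{-s/2}.$$
Also $|\hat f|\le\nu$. Splitting the integral at $|t|=\nu^{-1/s}$ yields $\int|t\hat f(t)|\,dt\le2\nu^{1-2/s}$. Hence $f$ is Lipschitz with constant at most $\nu^{1-2/s}$.

By Hölder's inequality, these constants sum to at most $2^{2k/s}$ over the leaves. The total variation distance equals
$$\frac12\int\sum_{\text{leaves at }u}|f(u-\theta)-f(u+\theta)|\,du .$$
The range $|u|\le R$ contributes at most $2R\theta\,2^{2k/s}$. The rest contributes at most $(s+1)/R^2$, because $\mathbb Eu^2\le s+1$ under both signs. ∎

### B.3 Proof of Corollary 1

Modify the instances above on each side that has Gaussian coordinates. Take a uniformly random matrix with $d/2$ rows and orthonormal columns. Replace the Gaussian parts of vectors $2i-1$ and $2i$ by plus and minus $\sqrt{d/2}$ times its $i$-th row. The feature matrices are now exactly orthonormal, and Property 2 holds with probability at least $0.99$ by concentration on the sphere.

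We may assume $Q\le rn^2\log\frac2\epsilon$. Except with probability $0.02$, we have $|\Omega|\le100c\sqrt d$, and no pair $\{2i-1,2i\}$ has observed entries in both members. A run then uses at most $101c\sqrt d$ rows of each random matrix. By exchangeability, these rows, listed in order of first use, have the law of its first rows.

Jiang (2006) proved the following: if $a,b=o(\sqrt N)$, an $a\times b$ corner of a Haar orthogonal $N\times N$ matrix, scaled by $\sqrt N$, is within $o(1)$ of a standard Gaussian matrix in total variation. For small $c$, replacing the used rows by Gaussian ones therefore changes the success probability by at most $0.02$.

After this replacement, the run can be simulated on the original instance. One member of each pair answers for both, and we choose the member with observed entries if there is one. The success probability is thus at most $0.64$. ∎

## C Detailed Proof of Theorem 3

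### C.1 Proof of Theorem 3

We first construct the batches. Since $(4K+4)\pi=p$, we can thin $\Omega$ into $4K+4$ independent Bernoulli samples of rate $\pi$, which may overlap. In each sample, a row has at least $h$ entries with probability at least $\frac12\min\{1,\pi d\}$. By the hypotheses, this is at least $k/d$.

Thin these rows to rate $k/d$ and choose $h$ distinct observed columns at random in each. To make the columns independent, draw $h$ independent uniform indices and relabel their distinct values by the chosen columns. This gives a row batch. Column batches are built in the same way.

Put $\mathcal E(Z)=\mathcal A(Z)-Z\Sigma_R$, and let $\mathcal T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times r}\}$. The next lemma is proved in C.2. It holds symmetrically for the error $\mathcal E'$ of a column batch.

**Lemma 3 (Sampling).** With probability at least $1-d^{-2}$, we have $k/2\le|I|\le2k$ and the spectrum of $\Sigma_I$ lies in $[\frac12,2]$. Fix such an $I$ and a matrix $W$ with $r$ orthonormal columns, and put $\omega=\max_j|W^\top y_j|$. With probability at least $1-d^{-2}$:

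- (a) $\|\mathcal E(M^*)\|\le\eta\kappa^{-2}$.
- (b) $\max_{i\in[d]}|x_i^\top\mathcal E(M^*)W|\le\eta\omega/\kappa$.
- (c) If $\omega\le3\sqrt{\mu r}$, then $\|\mathcal E(Z)W\|_F\le\eta\|Z\|_F$ for all $Z\in\mathcal T$.

In addition:

- (d) If $\omega\le3\sqrt{\mu r}$, then $\mathbb E\|\mathcal E(Z)W\|_F\le\eta\|Z\|_F$ for each fixed $Z$.

*Proof (of Theorem 3).* Condition on the index sets of all batches, and assume that they satisfy the first sentence of Lemma 3.

We use doubling followed by bisection. If an inner product is within an unknown distance $D$ of a known guess, this finds it to accuracy $\delta$ with $O(\log(2+D/\delta))$ comparisons. We obtain the coordinates of the fully read vectors, and all products with test matrices, to accuracy $\exp(-C\log^2d)$.

**Step 1: alignment.** Let $B=\mathcal A'(M^*)\mathcal A(M^*)$. By (a),
$$\|B-M^{*\top}\Sigma_LM^*\Sigma_R\|\le3\eta\kappa^{-2}.$$
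Let $P_\perp=I_n-VV^\top$ and $\mathcal C=\{v:|P_\perp v|\le0.1|v|\}$. Then $|P_\perp Bv|\le3\eta\kappa^{-2}|v|$ for all $v$, and $|Bv|\ge0.9\kappa^{-2}|v|$ for $v\in\mathcal C$. Hence $B\mathcal C\subseteq\mathcal C$ and $\sigma_r(B^K)\ge(0.9\kappa^{-2})^K$.

If $B^Kv\notin\mathcal C$, then no earlier iterate lies in $\mathcal C$, and so $|B^Kv|\le(0.03\kappa^{-2})^K|v|$. With probability $1-O(1/d)$, we have $\|G\|\le d$ and $\sigma_r(B^KG)\ge d^{-2}\sigma_r(B^K)$. Since $30^K>d^3$, the column space of $B^KG$ lies in $\mathcal C$.

Rounding errors are amplified by at most $(C\kappa^2)^Kd^C\le\exp(C\log^2d)$. With a large enough constant in the accuracy, the computed matrix satisfies $\|P_\perp W_R\|\le0.2$.

**Step 2: incoherence.** Suppose $\|P_\perp W_R\|\le0.2$, and let $Y=\mathcal A(M^*)W_R$ for a fresh batch. By (a), $\sigma_r(Y)\ge0.9/\kappa$. By (a) and (b), with room for rounding,
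$$W_L=UD+E,\qquad \|D\|\le2,\qquad\|E\|\le2\eta,\qquad\max_i|x_i^\top E|\le2\eta\omega .$$
Thus $W_L$ is aligned with $U$ in the same sense, and $\max_i|W_L^\top x_i|\le2\sqrt{\mu r}+2\eta\omega$. The column step is symmetric.

Initially $\omega\le\sqrt{\mu n}$. Hence both outputs of Algorithm 1 have $\omega\le3\sqrt{\mu r}$, and $M^*\in\mathcal K$.

**Step 3: contraction.** Let $M=U'DV'^\top\in\mathcal K$ and $Z=M^*-M$. Define the oblique projectors
$$\Pi=U(W_L^\top U)^{-1}W_L^\top,\qquad \Pi'=W_R(V'^\top W_R)^{-1}V'^\top .$$
They satisfy $\Pi M^*=M^*$ and $M\Pi'=M$, so $Z=\Pi Z+(I_n-\Pi)Z\Pi'$. Therefore
$$\|Z\|_F\le3\big(\|ZW_R\|_F+\|Z^\top W_L\|_F\big).\tag{8}$$
Since $\mathcal K$ is closed, (8) also shows that the minimum in Algorithm 2 is attained.

Put $Z_s=M^*-M_s$ and $\epsilon_s=2^{-s}\sqrt r$. In round $s$ we obtain the residuals $x_i^\top Z_sy_j$ to accuracy $d^{-C}\epsilon_s$. The rounding errors in $F$ and $F'$ then total at most $\eta(\epsilon_s+\|Z_s\|_F)$. Apart from rounding,
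$$F-M^*W_R=\mathcal E(Z_s)W_R+Z_s(\Sigma_R-I_n)W_R,$$
and similarly for $F'$. By (8) and the minimality of $M_{s+1}$,
$$\|Z_{s+1}\|_F\le6\big(\|\mathcal E(Z_s)W_R\|_F+\|\mathcal E'(Z_s)W_L\|_F+3\eta\|Z_s\|_F+\eta\epsilon_s\big).\tag{9}$$

While the batches are fresh, (d) and (9) give $\mathbb E\|Z_s\|_F\le\epsilon_s$ by induction. With probability $1-O(K/d)$, therefore,
$$\|Z_s\|_F\le d\,\epsilon_s\tag{10}$$
for all $s\le K$.

Suppose (10) holds for some $s\ge K$, so that $\|Z_s\|_F\le d^{-10}$. Since $M_s$ has rank at most $r$, the Schur complement formula bounds the component of $Z_s$ orthogonal to $\mathcal T$ by $2\kappa\|Z_s\|_F^2$. Every $Z$ satisfies the crude bound $\|\mathcal E(Z)\|_F\le d^2\|Z\|_F$.

With (c), this gives $\|\mathcal E(Z_s)W_R\|_F\le2\eta\|Z_s\|_F$, and likewise for $\mathcal E'$. By (9), the bound (10) holds for $s+1$. It therefore holds for all $s$, and $M_S$ has precision $\epsilon$.

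**Step 4: the number of comparisons.** There are $O(\log d)$ batches and $O(\log d)$ products with test matrices. Reading the full vectors and evaluating these products costs $O((kn+mr)\log^3d)$ comparisons.

It remains to count the residuals. For each $i\in I$, we first approximate $M_s^\top x_i$ through its at most $r$ coordinates in an orthonormal basis of the row space of $M_s$. We use the guess zero when $s\le K$, and the previous round's approximation when $s>K$. For each sampled pair $(i,j)$, we then find the inner product of this approximation with $y_j$, using the guess $L_{ij}$.

By (10), every guess is within $d^C\epsilon_s$ of its target, so each search costs $O(\log d)$. Column batches are symmetric. Since $m\le kr$, a round costs $O(kr\log d)$. The total is
$$O\big((kn+mr)\log^3d+kr\log d\,\log(d/\epsilon)\big).$$
Substituting $k=m/h$ and $h\ge c\lambda/\log d$ gives the stated bound.

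The algorithm halts if it exceeds this budget. All exceptional events together have probability $O(\log d/d)\le0.1$. ∎

### C.2 Proof of Lemma 3

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $Y_1,\dots,Y_N$ be independent matrices with dimensions at most $d^2$ and $\|Y_a\|\le R$. Suppose that the averages of $\mathbb EY_aY_a^\top$ and of $\mathbb EY_a^\top Y_a$ have norm at most $v$. Then, with probability at least $1-d^{-5}$, the average of the $Y_a$ is within
$$C\big(\sqrt{v\log d/N}+R\log d/N\big)$$
of its mean.

The claim about $I$ follows by applying this to $\frac dk1_{i\in I}$ and to $\frac dk1_{i\in I}x_ix_i^\top$, since $k\ge C\mu n\log d$.

Given $I$, the batch has at least $m/2$ independent terms. We have $|L_{ij}|\le\mu r$ and $|\bar x_i|^2\le4\mu n$. The average of $L_{ij}^2$ over $j\in[d]$ for fixed $i$, or over $i\in I$ for fixed $j$, is at most $2\mu r$.

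For (a), the terms are $L_{ij}\bar x_iy_j^\top$. The preceding bounds give $R,v\le C\mu^2rn$.

For (b), fix $i'\in[d]$. The terms are $L_{ij}(x_{i'}^\top\bar x_i)\,y_j^\top W/\omega$. The average of $(x_{i'}^\top\bar x_i)^2$ over $I$ is $x_{i'}^\top\Sigma_I^{-1}x_{i'}\le2\mu n$, so again $R,v\le C\mu^2rn$. We finish with a union bound over $i'$.

For (c), the terms are the operators $fg^\top$, where
$$f=\operatorname{vec}(\bar x_iy_j^\top W),\qquad g=\operatorname{vec}\big(P_{\mathcal T}(x_iy_j^\top)\big)$$
and $P_{\mathcal T}$ projects onto $\mathcal T$. We have $|f|^2\le36\mu^2rn$ and $|g|^2\le2\mu^2rn$. The averages of $ff^\top$ and $gg^\top$ over $I\times[d]$ have norm at most $4$. Once more $R,v\le C\mu^2rn$.

In all three cases, the choice of $m$ makes the deviation at most $\eta\kappa^{-2}$.

For (d), independence gives
$$\mathbb E\|\mathcal E(Z)W\|_F^2\le\frac2m\max|f|^2\cdot\frac1{|I|d}\sum_{i\in I,\,j\in[d]}(x_i^\top Zy_j)^2\le\frac{C\mu^2rn}m\|Z\|_F^2\le\eta^2\|Z\|_F^2 .$$
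∎
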